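# A Short Convergence Proof for a Constraint-Reduced Predictor-Corrector Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Algorithm rMPC\* of Winternitz, Nicholls, Tits and O'Leary is a Mehrotra-type method for linear programming that builds each search direction from a subset of the dual constraints. Suppose that the constraint matrix has full row rank, the dual objective is nonzero, and the starting point is strictly dual feasible. Their main results are that the dual objective tends to infinity or the dual iterates converge to a stationary point; that this point is optimal if active constraint gradients are linearly independent; and that, if in addition the dual solution is unique, the primal-dual iterates converge q-quadratically. We give a short, self-contained proof of these results for the unmodified algorithm and its whole parameter range. The global result comes from one dichotomy. Primal convergence and the quadratic rate come together from one estimate, with no comparison to Newton's method. The only optimization result used without proof is the optimality condition of linear programming.

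## 1 Introduction

We are concerned with the primal and dual linear programs

$$
\min\{c^{\mathrm T}x \mid Ax=b,\ x\ge 0\}
\qquad\text{and}\qquad
\max\{b^{\mathrm T}y \mid A^{\mathrm T}y\le c\}, \tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has columns $a_1,\dots,a_n$ and $b\neq0$. Let $s=c-A^{\mathrm T}y$ be the dual slack. When $A$ is dense and $n\gg m$, an interior-point iteration spends most of its time assembling the matrix $\sum_i (x_i/s_i)a_ia_i^{\mathrm T}$. A *constraint-reduced* method sums only over a working set $Q$, which may change at every iteration.

Early methods of this kind, due to Dantzig and Ye [DY91] and Tone [Ton93], work in the dual space. Tits, Absil and Woessner [TAW06] analyzed a primal-dual affine-scaling version, using arguments developed in [PTH88, TZ94]. Winternitz, Nicholls, Tits and O'Leary [WNTO12] then introduced rMPC\*, a constraint-reduced form of Mehrotra's algorithm [Meh92]. Their main results are a global convergence theorem and a local quadratic convergence theorem (Theorems 3.8 and 4.1 there).

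Later work has widened the scope of these methods. He and Tits [HT12] proved convergence of the dual iterates in a general framework and allowed infeasible starts. Winternitz, Tits and Absil [WTA14] removed the rank requirement on the working set. Laiu and Tits [LT19] treated convex quadratic programs, using an iteration that differs from rMPC\* in its regularization and in its explicit upper and lower bounds on all multipliers. We know of no shorter proof of the two theorems for rMPC\* than the original, so that is our point of comparison.

The proof in [WNTO12] passes through 21 auxiliary statements. It imports bounds from [Dik74, Sai96], a perturbation result for Newton's method from [TZ94], and a comparison of reduced and unreduced Newton steps from [TAW06]. The present proof has six lemmas and imports none of these results. Three changes account for most of the saving.

- We work with the relative changes $\Delta x_i/x_i$ and $\Delta s_i/s_i$. Two scalar identities for them control the step lengths.
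- The global analysis asks only whether the primal variables of the constraints active at the limit stay away from zero. The same dichotomy starts the local analysis.
- Under the local assumptions, we show directly that $z=(x,y)$ satisfies $\|z^{k+1}-z^*\|=O(\min\{\|y^k-y^*\|,\|z^k-z^*\|^2\})$. The derivation does not assume that $x^k$ is near $x^*$, so no separate proof of primal convergence is needed. Neither the KKT Jacobian nor the unreduced step appears.

Several ingredients are not new. The bounds in Lemma 3.1 are due to Dikin [Dik74] and to Tseng and Luo [TL92]. Sign-pattern arguments for such bounds are also classical; see [Ste89, OL90, Tod90]. The summation in Lemma 3.2 comes from the affine-scaling literature [TL92, Sai96], and [WNTO12] credits its use here to M. He. From [TAW06, WNTO12] and their predecessors we keep the use of the lower bound in the primal update, and the observation that a negative multiplier makes a slack grow. We also follow [WNTO12] in discarding the nonnegative centering term when bounding step lengths, and in estimating the clipped and non-working primal components.

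Norms are Euclidean unless marked otherwise. An index set used as a subscript selects entries of a vector or columns of $A$, and $[w]_-$ has entries $\min\{w_i,0\}$. We write $F$ and $F^*$ for the dual feasible and optimal sets, and $I(y)=\{i\mid a_i^{\mathrm T}y=c_i\}$. A *multiplier* at $y\in F$ is a solution of $Ax=b$ that vanishes outside $I(y)$. A feasible point that has a multiplier is *stationary*. The optimality condition of linear programming [Wri97] says that $y\in F$ is optimal if and only if it has a nonnegative multiplier, and that its nonnegative multipliers are then exactly the primal solutions.

Section 2 recalls the algorithm, and section 3 proves the global theorem. Section 4 states the local theorem, which is proved in the appendix. Section 5 concludes.

## 2 The Constraint-Reduced MPC Algorithm

### 2.1 Selection of the working set

Two assumptions allow the algorithm to start.

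**Assumption 1.** *The rows of $A$ are linearly independent.*

**Assumption 2.** *Some $y$ satisfies $A^{\mathrm T}y<c$.*

Fix $\epsilon\in(0,\infty]$ and $M\in\{1,\dots,n\}$ with $|I(y)|\le M$ for all $y\in F$. Call $Q\subseteq\{1,\dots,n\}$ *admissible* at $y$ if, for some choice of $M$ constraints with the smallest slacks, $Q$ contains each chosen constraint whose slack is at most $\epsilon$.

**Rule 2.1.** *Take any admissible $Q$ with $\operatorname{rank}A_Q=m$.*

By Assumption 1, the full index set always qualifies.

### 2.2 The iteration

For $w>0$, the longest feasible step along $\Delta w$, capped at one, is

$$
T(w,\Delta w):=\max\{t\in[0,1]\mid w+t\Delta w\ge0\}
=\frac1{\max\{1,\ \max_i(-\Delta w_i/w_i)\}}. \tag{2}
$$

In particular, if $\eta\ge0$ and $\Delta w_i/w_i\ge-1-\eta$ for all $i$, then $1-T(w,\Delta w)\le\eta$.

Here is the iteration of [WNTO12] in lighter notation. Our $u$, $v$ and $\xi$ are their $\tilde x^{\rm a}$, $\tilde x^{\rm m}$ and $\underline\xi^{\max}$.

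**Iteration rMPC\*.**

*Parameters.* $\beta,\theta,\zeta\in(0,1)$; $\psi\ge0$; $\chi>0$; $\lambda,\nu\ge2$; $\xi\in(0,\infty]$; $\epsilon$ and $M$ as above.

*Data.* $x>0$ and $y$ with $s=c-A^{\mathrm T}y>0$.

**Step 1.** Select $Q$ by Rule 2.1. Obtain the predictor from

$$
A_Q(x_Q+\Delta x^{\rm a}_Q)=b,\quad \Delta s^{\rm a}=-A^{\mathrm T}\Delta y^{\rm a},\quad
s_i\Delta x_i^{\rm a}+x_i\Delta s_i^{\rm a}=-x_is_i\quad(i\in Q).
$$

Put $\delta:=\|\Delta y^{\rm a}\|$, $t^{\rm a}_{\rm p}:=T(x_Q,\Delta x^{\rm a}_Q)$ and $t^{\rm a}_{\rm d}:=T(s,\Delta s^{\rm a})$. Let $u\in\mathbb R^n$ be $x_Q+\Delta x^{\rm a}_Q$ extended by zeros.

**Step 2.** Put $\mu:=x_Q^{\mathrm T}s_Q/|Q|$ and $\sigma:=(1-\min\{t^{\rm a}_{\rm p},t^{\rm a}_{\rm d}\})^\lambda$.

**Step 3.** Obtain the corrector from

$$
A_Q\Delta x^{\rm c}_Q=0,\quad \Delta s^{\rm c}=-A^{\mathrm T}\Delta y^{\rm c},\quad
s_i\Delta x_i^{\rm c}+x_i\Delta s_i^{\rm c}=\sigma\mu-\Delta x_i^{\rm a}\Delta s_i^{\rm a}\quad(i\in Q).
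$$

**Step 4.** Let $\gamma_0$ be the largest $\gamma\in[0,1]$ for which

$$
\begin{gathered}
b^{\mathrm T}(\Delta y^{\rm a}+\gamma\Delta y^{\rm c})\ge\theta\, b^{\mathrm T}\Delta y^{\rm a},\\
\gamma\|\Delta y^{\rm c}\|\le\psi\delta,\qquad
\gamma\|\Delta x^{\rm c}_Q\|\le\psi\|u\|,\qquad
\gamma\sigma\mu\le\psi\delta .
\end{gathered} \tag{3}
$$

With $\tau:=T(s,\Delta s^{\rm a}+\gamma_0\Delta s^{\rm c})$, put

$$
\gamma:=\gamma_0\ \text{ if }\tau\ge\zeta t^{\rm a}_{\rm d},
\qquad
\gamma:=\gamma_0\,\frac{(1-\zeta)\tau}{\zeta(t^{\rm a}_{\rm d}-\tau)}\ \text{ otherwise},
$$

$$
(\Delta x_Q,\Delta y,\Delta s):=(\Delta x^{\rm a}_Q,\Delta y^{\rm a},\Delta s^{\rm a})+\gamma(\Delta x^{\rm c}_Q,\Delta y^{\rm c},\Delta s^{\rm c}).
$$

Put $\bar t_{\rm p}:=T(x_Q,\Delta x_Q)$ and $\bar t_{\rm d}:=T(s,\Delta s)$. Let $v\in\mathbb R^n$ be $x_Q+\Delta x_Q$ extended by zeros.

**Step 5.** Put $t_{\rm p}:=\max\{\beta\bar t_{\rm p},\bar t_{\rm p}-\delta\}$, $t_{\rm d}:=\max\{\beta\bar t_{\rm d},\bar t_{\rm d}-\delta\}$, and

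$$
(y^+,s^+):=(y,s)+t_{\rm d}(\Delta y,\Delta s),\qquad
\hat x_Q:=(1-t_{\rm p})x_Q+t_{\rm p}v_Q .
$$

The new primal iterate is

$$
\begin{aligned}
x_i^+&:=\max\{\hat x_i,\ell\}&&(i\in Q), &\text{where }\ \ell&:=\min\{\xi,\ \delta^\nu+\|[u]_-\|^\nu\},\\
x_i^+&:=\min\{\mu^+/s_i^+,\chi\}&&(i\notin Q), &\text{where }\ \mu^+&:=(x_Q^+)^{\mathrm T}s_Q^+/|Q|.
\end{aligned}
$$

□

**Lemma 2.2.** *Under Assumptions 1 and 2, the iteration is well defined and gives $x^+>0$ and $s^+=c-A^{\mathrm T}y^+>0$. Moreover, $\gamma$ satisfies (3), and $t_{\rm d}\ge\beta\zeta t^{\rm a}_{\rm d}$.*

*Proof.* Eliminating the $x$ and $s$ directions reduces both linear systems to systems with the positive definite matrix $H=\sum_{i\in Q}(x_i/s_i)a_ia_i^{\mathrm T}$. The first becomes $H\Delta y^{\rm a}=b$, so $\delta>0$ and $b^{\mathrm T}\Delta y^{\rm a}>0$. Hence (3) holds at $0$ and throughout $[0,\gamma_0]$, an interval that contains $\gamma$. Since $0<t_{\rm p}<\bar t_{\rm p}$ and $0<t_{\rm d}<\bar t_{\rm d}$, positivity is preserved.

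It remains to show $\bar t_{\rm d}\ge\zeta t$, where $t:=t^{\rm a}_{\rm d}$. If $\tau\ge\zeta t$, this holds because $\bar t_{\rm d}=\tau$. Otherwise $\alpha:=(1-\zeta)t/(t-\tau)$ lies in $(0,1)$, and

$$
s+\zeta t\Delta s=(1-\alpha)(s+t\Delta s^{\rm a})+\alpha\big(s+\tau(\Delta s^{\rm a}+\gamma_0\Delta s^{\rm c})\big)\ge0. \qquad\square
$$

We end the section with the relations used in the analysis. Write $\kappa:=\gamma\sigma\mu$. The linear systems and (3) give

$$
Au=Av=b,\qquad \|v\|\le(1+\psi)\|u\|,\qquad \|\Delta y\|\le(1+\psi)\delta,\qquad 0\le\kappa\le\psi\delta. \tag{4}
$$

Define the *relative changes* $p_i:=\Delta x_i/x_i$ for $i\in Q$ and $q_i:=\Delta s_i/s_i$ for all $i$. Define $p_i^{\rm a}$ and $q_i^{\rm a}$ in the same way from the predictor. Dividing the last equations of Steps 1 and 3 by $x_is_i$, we obtain, for $i\in Q$,

$$
1+p^{\rm a}_i+q^{\rm a}_i=0,\qquad u_i=-x_iq_i^{\rm a}=\frac{x_i}{s_i}\,a_i^{\mathrm T}\Delta y^{\rm a}, \tag{5}
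$$

$$
1+p_i+q_i=\frac{\kappa}{x_is_i}-\gamma p_i^{\rm a}q_i^{\rm a},\qquad v_i=x_i(1+p_i). \tag{6}
$$

## 3 Global Convergence Analysis

Throughout this section Assumptions 1 and 2 hold, and we fix one infinite run of the algorithm. The iteration index $k$ is often suppressed, with $+$ standing for $k+1$. The symbol $O(g)$ denotes a quantity of norm at most $Cg$ for all large $k$, with $C$ independent of $k$. A limit "on $K$" is taken along the infinite index set $K$.

**Lemma 3.1.** *The sequences $\{u^k\}$ and $\{v^k\}$ are bounded, and $\delta=O(b^{\mathrm T}\Delta y^{\rm a})$.*

*Proof.* Write $d=\Delta y^{\rm a}$. Group the iterations by $Q$ and the sign vector of $u$. There are finitely many groups, so it suffices to treat one. Let $u',d'$ come from one fixed iteration in the group, and let $J\subseteq Q$ be the support of $u'$. By (5), $u_i$ and $a_i^{\mathrm T}d$ have the same sign ($+$, $-$ or $0$) for each $i\in Q$. Since $Au=Au'=b$, every iteration in the group satisfies

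$$
b^{\mathrm T}d'=\sum_{i\in J}|u_i|\,|a_i^{\mathrm T}d'|,
\qquad
b^{\mathrm T}d=\sum_{i\in J}|u'_i|\,|a_i^{\mathrm T}d| .
$$

The weights $|a_i^{\mathrm T}d'|$ and $|u_i'|$ are fixed and positive. The first equality therefore bounds $u$, and (4) then bounds $v$. The second gives $A_Q^{\mathrm T}d=O(b^{\mathrm T}d)$, because $a_i^{\mathrm T}d=0$ for $i\in Q\setminus J$. As $A_Q^{\mathrm T}$ is injective, $d=O(b^{\mathrm T}d)$. □

**Lemma 3.2.** *Either $b^{\mathrm T}y^k\to\infty$, or $y^k$ converges to some $y^*\in F$ and $t^{\rm a}_{\rm d}\delta\to0$.*

*Proof.* By (3), $b^{\mathrm T}y^+-b^{\mathrm T}y\ge\theta t_{\rm d}\,b^{\mathrm T}\Delta y^{\rm a}>0$. If the increasing sequence $\{b^{\mathrm T}y^k\}$ is bounded, Lemma 3.1 gives $\sum_k t_{\rm d}^k\delta^k<\infty$. Both conclusions follow, since $\|y^+-y\|\le(1+\psi)t_{\rm d}\delta$ and $\beta\zeta t^{\rm a}_{\rm d}\le t_{\rm d}$. □

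Suppose now that $y^k\to y^*$. Let $I:=I(y^*)$, and let $N$ be its complement. The slacks in $I$ tend to zero, those in $N$ have positive limits, and $|I|\le M$. Hence, for large $k$,

$$
\text{every admissible set at }y^k\text{ contains }I. \tag{7}
$$

We consider only such $k$. Since the slacks in $N$ stay away from zero, (4) gives

$$
q_i^{\rm a}=O(\delta),\qquad q_i=O(\delta)\qquad(i\in N). \tag{8}
$$

Substitute this in (5) and (6). At iterations with $\delta\le1$, we get $p_i^{\rm a}=O(1)$ for $i\in Q\cap N$, and thus

$$
u_i=O(\delta)\,x_i,\qquad v_i=\frac{\kappa}{s_i}+O(\delta)\,x_i\qquad(i\in Q\cap N). \tag{9}
$$

The other entries of $u_N$ and $v_N$ are zero.

The next lemma is the dichotomy behind both theorems.

**Lemma 3.3.** *If $y^k\to y^*$, then one of the following holds.*

*(A) Each $x_i^k$ with $i\in I$ is bounded away from zero, $\{x^k\}$ is bounded, and $\delta^k\to0$.*

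*(B) For some $i\in I$ and some infinite set $K$, we have $x_i^{k+1}\to0$, $[u^k]_-\to0$ and $(1+\|x^k\|)\delta^k\to0$ on $K$.*

*In either case, with $K$ taken to be the set of all iterations in case (A),*

$$
\delta\to0,\qquad u_N\to0,\qquad v_N\to0\qquad\text{on }K. \tag{10}
$$

*Proof.* Let $R\ge\chi$ bound all $\|v^k\|_\infty$. Step 5 gives $\|x^+\|_\infty\le\max\{\|x\|_\infty,R,\ell\}$, so $\{x^k\}$ is bounded whenever $\{\ell^k\}$ is.

Suppose first that every $x_i^k$ with $i\in I$ is bounded away from zero. Then $q^{\rm a}_i=-u_i/x_i=O(1)$ for $i\in I$. With (8) and (2), this gives $1/t^{\rm a}_{\rm d}=O(1+\delta)$. Thus $\delta/(1+\delta)=O(t_{\rm d}^{\rm a}\delta)\to0$, and so $\delta\to0$. Consequently $\ell$ is bounded, and (A) holds.

Otherwise $x_i^{k+1}\to0$ on some $K$, for some $i\in I$. Since $x_i^+\ge\ell$, we have $\delta\to0$ and $[u]_-\to0$ on $K$. If $\xi<\infty$, then $\ell$ and $x$ are bounded, and (B) holds.

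If $\xi=\infty$, we must still show $\delta\|x\|\to0$ on $K$. From $x_i+\bar t_{\rm p}\Delta x_i\ge0$ we get

$$
x_i^+\ge\hat x_i\ge(1-t_{\rm p}/\bar t_{\rm p})\,x_i\ge\min\{1-\beta,\delta\}\,x_i ,
$$

so $\delta x_i\to0$ on $K$. Next, for every $j$ and all large $k$,

$$
x_j^+-x_i^+\le\max\{x_j-x_i,\ 2R\}.
$$

For $j\notin Q$ this holds because $x_j^+\le\chi$. For $j\in Q$ it holds because $x_j^+-x_i^+\le\max\{\hat x_j-\hat x_i,0\}$, and $\hat x_j-\hat x_i$ is a convex combination of $x_j-x_i$ and $v_j-v_i$. By induction $\|x\|_\infty\le x_i+O(1)$, and (B) follows.

In both cases $(1+\|x\|)\delta\to0$ on $K$, so (9) and $\kappa\le\psi\delta$ give (10). □

We can now prove Theorem 3.8 of [WNTO12].

**Theorem 3.4.** *Let Assumptions 1 and 2 hold.*

*(i) If $\{y^k\}$ is unbounded, then $b^{\mathrm T}y^k\to\infty$.*

*(ii) If $\{y^k\}$ is bounded, it converges to a stationary point $y^*$. This point is optimal if the vectors $a_i$, $i\in I(y^*)$, are linearly independent.*

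*(iii) Suppose that the vectors $a_i$, $i\in I(y)$, are linearly independent for every $y\in F$. Then $y^k$ converges to a point of $F^*$ if $F^*\neq\emptyset$, and $b^{\mathrm T}y^k\to\infty$ if $F^*=\emptyset$. Either way, $b^{\mathrm T}y^k$ tends to the dual optimal value.*

*Proof.* Lemma 3.2 gives (i) and the convergence in (ii). Let $\bar x$ be a limit point of the bounded sequence $\{u^k\}_{k\in K}$, with $K$ as in Lemma 3.3. By (4) and (10), $A\bar x=b$ and $\bar x_N=0$, so $y^*$ is stationary. In case (B), $\bar x\ge0$, and $y^*$ is optimal.

Consider case (A), with the columns of $A_I$ independent. By (4) and (10), every limit point of the bounded sequences $\{u^k\}$ and $\{v^k\}$ is a multiplier. The multiplier is unique, so both sequences converge to $\bar x$. Suppose $\bar x_j<0$ for some $j\in I$. For all large $k$ we then have $u_j<0$ and $v_j<0$. By (5), $q_j^{\rm a}>0>p_j^{\rm a}$, and by (6),

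$$
q_j=\frac{\kappa}{x_js_j}-\gamma p_j^{\rm a}q_j^{\rm a}-\frac{v_j}{x_j}>0 .
$$

The positive sequence $\{s_j^k\}$ is therefore eventually increasing, although it tends to zero. This contradiction shows $\bar x\ge0$ and proves (ii).

For (iii), if $F^*\ne\emptyset$ then $\{b^{\mathrm T}y^k\}$ is bounded, so $\{y^k\}$ is bounded by (i), and (ii) applies. If $F^*=\emptyset$, then $\{y^k\}$ is unbounded by (ii), and (i) applies. □

**Remark 3.1.** Two details above supplement the September 2010 version of [WNTO12]. That version allows $\xi=\infty$, but its proof of primal boundedness (Lemma 3.4 there) uses a finite $\xi$. Also, its proof of Theorem 3.8 checks the sign of $\Delta s_j^{\rm a}$, whereas the slack moves along $\Delta s_j$. The last display supplies the sign of $\Delta s_j$.

## 4 Local Convergence

The local theorem uses two further assumptions, the same as in [WNTO12]. Assumption 2 is implicit in the existence of a run.

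**Assumption 3.** *The sequence $\{y^k\}$ converges to a point $y^*\in F^*$.*

**Assumption 4.** *The point $y^*$ is the only dual solution, and the vectors $a_i$, $i\in I(y^*)$, are linearly independent.*

The following statement contains Theorem 4.1 of [WNTO12]. Its proof is in the appendix.

**Theorem 4.1.** *Let Assumptions 1, 3 and 4 hold. Then the primal solution $x^*$ is unique. With $z^k=(x^k,y^k)$ and $z^*=(x^*,y^*)$, there is $C>0$ such that*

$$
\|z^{k+1}-z^*\|\le C\min\big\{\|y^k-y^*\|,\ \|z^k-z^*\|^2\big\} \tag{11}
$$

*for all large $k$. In particular, $z^k\to z^*$ q-quadratically. The step lengths $t_{\rm p}^k$ and $t_{\rm d}^k$ tend to $1$. For large $k$, every admissible set at $y^k$ meets the rank condition of Rule 2.1.*

## 5 Conclusions

We have proved the global and local convergence theorems for rMPC\* under their original hypotheses, for all parameter values and all working sets allowed by Rule 2.1. This includes the affine-scaling case $\psi=0$ and the unreduced case $Q=\{1,\dots,n\}$. Apart from the rank condition, the selection rule entered only through (7), so the proofs apply to any rule whose working sets eventually contain $I(y^*)$ whenever $y^k\to y^*$.

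We have not settled the question, left open in [WNTO12], of whether the limit must be optimal without linear independence. The proof of Theorem 3.4 shows that a nonoptimal limit could arise only in case (A).

## A Proof of Theorem 4.1

Assumptions 1, 3 and 4 hold throughout, and $I$ and $N$ are as in section 3. The first lemma is standard.

**Lemma A.1.** *The matrix $A_I$ is square and invertible. The primal solution $x^*$ is unique, with $x_I^*>0$ and $x_N^*=0$.*

*Proof.* The primal solutions are the nonnegative multipliers at $y^*$. One exists, and it is unique because $A_I$ has independent columns. If $|I|<m$, choose $w\ne0$ with $A_I^{\mathrm T}w=0$. If $|I|=m$ but $x_j^*=0$ for some $j\in I$, choose $w$ with $a_j^{\mathrm T}w=-1$ and $a_i^{\mathrm T}w=0$ for $i\in I\setminus\{j\}$. In both cases $b^{\mathrm T}w=(x^*)^{\mathrm T}A^{\mathrm T}w=0$, and $y^*+tw$ is feasible for small $t>0$. This contradicts the uniqueness of $y^*$. □

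Since $Au=Av=Ax^*$ and $A_I$ is invertible,

$$
u-x^*=O(\|u_N\|),\qquad v-x^*=O(\|v_N\|). \tag{12}
$$

**Lemma A.2.** *Case (A) of Lemma 3.3 holds, and $1-t_{\rm p}=O(\delta)$.*

*Proof.* In either case, (10) and (12) give $\delta\to0$ and $v\to x^*$ on $K$. Take $k\in K$ large, and recall that $p_i=v_i/x_i-1$. For $i\in I$ we have $v_i>0$, so $p_i>-1$. For $i\in Q\cap N$, (9) and $\kappa\ge0$ give $p_i\ge-1-O(\delta)$. By (2) and Step 5,

$$
1-t_{\rm p}\le1-\bar t_{\rm p}+\delta=O(\delta)\quad\text{on }K.
$$

Hence $x_i^+\ge t_{\rm p}v_i\to x_i^*>0$ on $K$, for every $i\in I$. This excludes (B). So (A) holds, and $K$ is the set of all iterations. □

**Proof of Theorem 4.1.** Put

$$
h:=\|y-y^*\|,\qquad \rho:=\|z-z^*\|,\qquad \omega:=\min\{h,\rho^2\}.
$$

We must show that $z^+-z^*=O(\omega)$. We know that $h\to0$ and $\omega\le h\le\rho$. By Lemma A.2, $\rho$ is bounded, and so is $1/x_i$ for $i\in I$. In particular,

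$$
h^2\le h\rho=O(\omega),\qquad s_I=-A_I^{\mathrm T}(y-y^*)=O(h),\qquad x_N=O(\rho).
$$

*The predictor.* For $i\in I$, (5) gives $a_i^{\mathrm T}\Delta y^{\rm a}=s_iu_i/x_i=O(h)$. Since $A_I$ is invertible, $\delta=O(h)$. Then (9) and (12) give $u-x^*=O(h\rho)=O(\omega)$. Using also (8), we obtain

$$
p_i^{\rm a}=\frac{u_i-x_i}{x_i}=O(\rho)\quad(i\in I),\qquad q_i^{\rm a}=O(\rho)\quad(i\in N).
$$

By (5), the remaining relative changes, namely $q_i^{\rm a}$ for $i\in I$ and $p_i^{\rm a}$ for $i\in Q\cap N$, equal $-1+O(\rho)$. So (2) shows that $1-t^{\rm a}_{\rm p}$ and $1-t^{\rm a}_{\rm d}$ are $O(\rho)$. Since $\lambda\ge2$ and $\mu$ is bounded, $\kappa=O(\rho^2)$. Also $\kappa\le\psi\delta=O(h)$. Therefore

$$
\kappa=O(\omega).
$$

*The primal variables in $Q$.* Now (9) and (12) give $v-x^*=O(\kappa+h\rho)=O(\omega)$. Since $1-t_{\rm p}=O(\delta)=O(h)$,

$$
\hat x_Q-x_Q^*=(1-t_{\rm p})(x_Q-x_Q^*)+t_{\rm p}(v_Q-x_Q^*)=O(h\rho+\omega)=O(\omega).
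$$

As $\hat x_Q\ge0$, the clipping in Step 5 changes each entry by at most $\ell$. Both $\delta$ and $\|[u]_-\|\le\|u-x^*\|$ are $O(h)$, and $\nu\ge2$, so $\ell=O(h^2)$. Thus

$$
x_Q^+-x_Q^*=O(\omega). \tag{13}
$$

*The dual variables.* For $i\in I$, both $p_i=(v_i-x_i)/x_i$ and $p_i^{\rm a}q_i^{\rm a}$ are $O(\rho)$. Identity (6) therefore reads

$$
1+q_i=\frac{\kappa}{x_is_i}+O(\rho)\qquad(i\in I).
$$

Together with $\kappa\ge0$ and (8), this gives $q_i\ge-1-O(\rho)$ for all $i$. By (2), $1-t_{\rm d}\le1-\bar t_{\rm d}+\delta=O(\rho)$. It follows that

$$
s_i^+=(1-t_{\rm d})s_i+t_{\rm d}\,s_i(1+q_i)=O(h\rho+\kappa)=O(\omega)\qquad(i\in I). \tag{14}
$$

Since $s_I^+=-A_I^{\mathrm T}(y^+-y^*)$, we get $y^+-y^*=O(\omega)$.

*The primal variables outside $Q$.* Each product $x_i^+s_i^+$ with $i\in Q$ has one bounded factor and one factor that is $O(\omega)$: use (14) if $i\in I$, and (13) if $i\in N$. Thus $\mu^+=O(\omega)$. An index $i\notin Q$ lies in $N$ by (7), so $x_i^*=0$ and $0<x_i^+\le\mu^+/s_i^+=O(\omega)$.

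This proves (11). The first term of the minimum gives $z^k\to z^*$, and the second gives the quadratic rate. The bounds $1-t_{\rm p}=O(h)$ and $1-t_{\rm d}=O(\rho)$ then show that both step lengths tend to $1$. Finally, for large $k$ every admissible set contains $I$ by (7), and $A_I$ has rank $m$. □

## References

[Dik74] I. I. Dikin, *On the convergence of an iterative process* (in Russian), Upravlyaemye Sistemy **12** (1974), 54–60.

[DY91] G. Dantzig and Y. Ye, *A build-up interior-point method for linear programming: Affine scaling form*, working paper, University of Iowa, 1991.

[HT12] M. Y. He and A. L. Tits, *Infeasible constraint-reduced interior-point methods for linear optimization*, Optim. Methods Softw. **27** (2012), 801–825.

[LT19] M. P. Laiu and A. L. Tits, *A constraint-reduced MPC algorithm for convex quadratic programming, with a modified active set identification scheme*, Comput. Optim. Appl. **72** (2019), 727–768; arXiv:1810.09243.

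[Meh92] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM J. Optim. **2** (1992), 575–601.

[OL90] D. P. O'Leary, *On bounds for scaled projections and pseudoinverses*, Linear Algebra Appl. **132** (1990), 115–117.

[PTH88] E. R. Panier, A. L. Tits, and J. N. Herskovits, *A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization*, SIAM J. Control Optim. **26** (1988), 788–811.

[Sai96] R. Saigal, *A simple proof of a primal affine scaling method*, Ann. Oper. Res. **62** (1996), 303–324.

[Ste89] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl. **112** (1989), 189–193.

[TAW06] A. L. Tits, P.-A. Absil, and W. Woessner, *Constraint reduction for linear programs with many inequality constraints*, SIAM J. Optim. **17** (2006), 119–146.

[TL92] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Math. Programming **56** (1992), 301–319.

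[Tod90] M. J. Todd, *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res. **38** (1990), 1006–1018.

[Ton93] K. Tone, *An active-set strategy in an interior point method for linear programming*, Math. Programming **59** (1993), 345–360.

[TZ94] A. L. Tits and J. L. Zhou, *A simple, quadratically convergent algorithm for linear and convex quadratic programming*, in Large Scale Optimization: State of the Art, Kluwer, 1994, 411–427.

[WNTO12] L. B. Winternitz, S. O. Nicholls, A. L. Tits, and D. P. O'Leary, *A constraint-reduced variant of Mehrotra's predictor-corrector algorithm*, Comput. Optim. Appl. **51** (2012), 1001–1036. Statement numbers and comparisons refer to the manuscript dated September 7, 2010.

[Wri97] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[WTA14] L. B. Winternitz, A. L. Tits, and P.-A. Absil, *Addressing rank degeneracy in constraint-reduced interior-point methods for linear optimization*, J. Optim. Theory Appl. **160** (2014), 127–157.
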